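# Recovering a cone structure under spectral-norm errors, independently of the number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study overlapping clusters whose data points lie in a cone instead of a simplex. The data matrix is $A=HW+N$. The rows of $W$ are linearly independent unit vectors with nonnegative inner products, and $W$ has condition number at most $\kappa$. The matrix $H$ is nonnegative, and the pure rows of each cluster have total length at least $\mu$. The other rows of $H$ are arbitrary. We prove that, given these bounds, polynomially many semidefinite programs determine the number of clusters and approximate both factors whenever $\|N\|_2\le c_0\mu/\kappa$. The constant $c_0$ is absolute. In particular, it does not depend on the number of clusters. For every $\kappa$ the condition is sharp up to this constant in the worst case. As applications we approximately recover all bi-cliques of a perturbed bipartite graph with private vertices, arbitrary overlap on one side and controlled overlap on the other. For sums of cliques with private vertices we need no restriction on the overlap.

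**Keywords:** cluster algorithms, bipartite graphs, separable nonnegative matrix factorization, Perron–Frobenius theory

**MSC:** 62H30, 15A23, 90C22

## 1 Introduction – Clusters as the rays of a cone

**Counting clusters and finding them.** Weber [17] considers a bipartite graph made of $s$ overlapping bi-cliques. Block $i$ has $r_i$ rows and $c_i$ columns that belong to no other block. His Lemmas 2.7 and 2.8 show that the singular values reveal $s$ if the error is below $\frac12\min_i\sqrt{r_ic_i}$. Their proofs use only the spectral norm of the error. To find the blocks, he divides each row by its sum and searches for the vertices of the resulting simplex. This second step is justified only for exact data. We ask how large an error in the spectral norm still allows us to find *every* cluster.

**Why we do not normalize.** Before the division, the rows lie in a cone. Passing to a simplex loses a factor that grows with $s$. For example, subtract $1/s$ from each entry in the first row of the $(s,s)$-identity matrix. The error has norm $1/\sqrt s$, yet the only representative of the first cluster now has row sum zero.

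There are two further obstacles. A bound on the spectral norm allows the error of each pure row of some cluster to be much longer than the row itself. Also, rows that belong to several clusters may be so long or so numerous that they dominate the singular vectors.

**The model.** We use MatLab style indices. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. Matrices are compared entrywise by $\ge$ and as quadratic forms by $\succeq$. Let
$$A=HW+N$$
with an $(n,s)$-matrix $H$ and an $(s,m)$-matrix $W$. Row $j$ is *pure* for cluster $i$ if $H(j,i)$ is the only nonzero entry of $H(j,:)$. Let $R_i$ be the set of these rows. We assume:

- **(A1)** $H\ge0$, and $\sum_{j\in R_i}H(j,i)^2\ge\mu^2>0$ for every $i$.
- **(A2)** The rows of $W$ have length 1, $WW^T\ge0$, and $0<\sigma\le\sigma_s(W)\le\|W\|\le\ell$.
- **(A3)** $\|N\|\le\epsilon$.

The unit length is only a normalization, and $WW^T\ge0$ holds whenever $W\ge 0$. The row sums of $H$ are unrestricted, and $N$ may depend on $H$ and $W$. Put
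$$\kappa=\frac{\ell}{\sigma},\qquad \nu=\frac{\epsilon}{\mu\sigma},\qquad \delta=\frac{\kappa\epsilon}{\mu}=\ell\nu .$$

**Theorem 1.1** *There are absolute constants $c_0,C>0$ and a deterministic algorithm with the following property. Assume (A1)–(A3) and $0<\delta\le c_0$. On input $A,\mu,\sigma,\ell,\epsilon$ the algorithm returns $s$ and matrices $\hat W$ and $\hat H\ge0$ such that, after renumbering the clusters,*
$$\hat W=(I+\Phi_1)W+\Psi_1,\qquad \hat H=H(I+\Phi_2)+\Psi_2,$$
$$\|\Phi_1\|,\|\Phi_2\|\le C\nu,\qquad\|\Psi_1\|\le C\epsilon/\mu,\qquad\|\Psi_2\|\le C\epsilon/\sigma .$$
*In particular, $\|\hat W-W\|\le C\delta$ and $\|\hat WW^+-I\|\le C\nu$. The algorithm uses $O(s(n+\log(1/\nu)))$ semidefinite programs and singular value decompositions, each of size polynomial in $n$ and $m$.*

Proposition 3.6 shows that neither the condition $\delta\le c_0$ nor the error $C\nu$ can be improved by more than a constant factor over this class.

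For bi-cliques with disjoint column sets and arbitrarily overlapping row sets, as in Weber's examples, we recover all blocks approximately under his counting condition, up to a constant. Corollary 4.2 gives this result and the cost of overlapping column sets.

**Earlier work.** Weber's vertex search is a form of the successive projection algorithm. Arora et al. [1], Gillis and Vavasis [11, 12] and Barbarino and Gillis [3] analyze vertex searches for normalized data with a bound on the error of each row. Even with ellipsoid preconditioning, the guarantee in [12] requires row errors of order $\sigma/s^{3/2}$.

The closest error model is that of Bhattacharyya and Kannan [5]. They bound $N$ in the spectral norm, but they require $H$ to be stochastic, and they lose a power of $s$ in both hypothesis and conclusion. Bhattacharyya, Kannan and Kumar [6] extend this to polytopes, with a factor $\sqrt s$ in the hypothesis. The algorithm of [5] is much faster than ours, and [6] does not need linear independence.

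Spectral-norm conditions for clusters without overlap and without row scaling appear in [14, 2, 8]. Cones with pure rows occur in random network models [18, 13, 15], where the analysis uses independent errors or row-wise eigenvector bounds. We know of no earlier result that finds all rays of a cone under arbitrary spectral-norm errors with constants independent of $s$.

**The idea.** We look for row weights and for linear functionals that are nearly nonnegative on the data. In the unknown basis of the clusters, these give two entrywise nonnegative Gram matrices $P$ and $Q$. We impose the convex constraint $Q\succeq P^{-1}$ and minimize the spectral radius of $PQ$. If this radius is near 1, both matrices are nearly diagonal. The minimization is not convex, but a Perron–Frobenius inequality shows that a simple iteration cannot stall.

Replacing $Q=P^{-1}$ by $Q\succeq P^{-1}$ and minimizing a product is the cone complementarity heuristic of control theory [10]. The balanced bases used below also come from that field [16]. The link between orthogonal nonnegative columns and clustering is well known [9].

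**Outline of this paper.** Section 2 contains the facts about nonnegative matrices, of which Lemma 2.1 is the central one. Section 3 gives the algorithm and proves Theorem 1.1. Section 4 treats graphs.

## 2 Nonnegative matrices and cone structures

We write $\rho$ for the spectral radius. Both $\rho$ and $\|\cdot\|$ are monotone on entrywise nonnegative matrices. For positive definite matrices, $\rho(PQ)$ is monotone in each factor with respect to $\succeq$.

The symbol $O(x)$ denotes a number or a matrix of norm at most $Cx$ with an absolute constant $C$. We write $P\approx P'$ if $P\preceq(1+O(\delta))P'$ and $P'\preceq(1+O(\delta))P$. Throughout, $\delta$ is sufficiently small.

### 2.1 Reduction to $s$ columns

Divide $A$, $H$ and $N$ by $\mu$, so that $\mu=1$. Since $\sigma\le1\le\ell$, we then have $\epsilon\le\nu\le\delta$. Let $\mu_i^2=\sum_{j\in R_i}H(j,i)^2$. Define $Z_*(j,i)=H(j,i)/\mu_i^2$ for $j\in R_i$, and $Z_*(j,i)=0$ otherwise. Then
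$$Z_*\ge0,\qquad \|Z_*\|\le1,\qquad Z_*^TH=I. \tag{1}$$
Hence $\sigma_s(HW)\ge\sigma$, and $s$ is the number of singular values of $A$ above $\sigma/2$. Once $s$ is known, we may replace $\ell$ by $\min(\ell,\sqrt s)$.

Let the columns of $\Omega$ be the first $s$ right singular vectors of $A$. Put
$$B=A\Omega,\qquad W_0=W\Omega,\qquad N_0=N\Omega .$$
From $W=Z_*^T(A-N)$ we get
$$\|W-W_0\Omega^T\|\le2\epsilon . \tag{2}$$
Therefore $\|W_0^{-1}\|\le2/\sigma$. With $E=N_0W_0^{-1}$ we have
$$B=(H+E)W_0,\qquad \|E\|\le2\nu. \tag{3}$$

### 2.2 An inequality for pairs of nonnegative matrices

**Lemma 2.1** *Let $P,Q$ be positive definite, and let $\Lambda$ be a positive diagonal matrix with $P\ge\Lambda$ and $Q\ge\Lambda^{-1}$ entrywise. Let $t>1$ and $\rho(PQ)\le t^2$. Put $\theta=2t^2-\frac38(t^2-1)$. Then for all vectors $x,y$,*
$$x^T\Lambda x+y^T\Lambda^{-1}y+2t\,x^Ty\le\theta\,\big(x^TQ^{-1}x+y^TP^{-1}y\big). \tag{4}$$

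**Proof:** A diagonal change of variables reduces the claim to $\Lambda=I$. The best constant $\lambda$ in (4) is then the largest eigenvalue of
$$\begin{pmatrix}I&tI\\tI&I\end{pmatrix}\begin{pmatrix}Q&0\\0&P\end{pmatrix}.$$
An eigenvector $(u,v)$ satisfies $Qu+tPv=\lambda u$ and $tQu+Pv=\lambda v$. With $b=\lambda/(t^2-1)>0$, these equations become
$$(Q+bI)u=tb\,v,\qquad (P+bI)v=tb\,u .$$
Thus $t^2b^2$ is an eigenvalue of the nonnegative matrix $(P+bI)(Q+bI)$.

From $(P-I)(Q-I)\ge0$ we get $P+Q\le PQ+I$, and so
$$(P+bI)(Q+bI)\le(1+b)(PQ+bI).$$
Monotonicity of $\rho$ gives $t^2b^2\le(1+b)(t^2+b)$, that is, $\lambda^2\le(t^2+1)\lambda+t^2(t^2-1)$. Hence
$$\lambda\le\frac{t^2+1}2+\sqrt{t^4+\frac{(t^2-1)^2}4}\le\frac{t^2+1}2+t^2+\frac{t^2-1}8=\theta.\qquad\square$$

### 2.3 Almost orthogonal nonnegative columns

Orthogonal nonnegative vectors have disjoint supports. We need a stable version of this fact with no factor depending on $s$.

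**Lemma 2.2** *Let $G\ge0$ have unit columns, and let $\|G^TG-I\|\le\xi$ with $0<\xi\le1/4$. Then there is a matrix $F\ge0$ with orthonormal columns and $\|G-F\|=O(\sqrt\xi)$.*

**Proof:** The matrix $K=G^TG-I$ is nonnegative with zero diagonal. By the Neumann series, $p=(2\xi I-K)^{-1}\mathbb 1$ is positive, and $Kp\le2\xi p$.

In each row of $G$ select one entry that maximizes $p_iG(j,i)$. Write $G=G_1+G_2$, where $G_1$ contains the selected entries. If $l\ne i$ is selected in row $j$, then $G(j,i)^2\le G(j,i)G(j,l)p_l/p_i$. Summing over $j$ gives
$$\|G_2(:,i)\|^2\le(Kp)_i/p_i\le2\xi .$$
Thus $0\le G_2^TG_2\le2\xi I+K$, and $\|G_2\|^2\le3\xi$. The columns of $G_1$ are orthogonal, with squared lengths in $[1-2\xi,1]$. Normalizing them gives $F$. $\square$

## 3 The cluster algorithm

The algorithm has three stages. *Balancing* finds row weights under which the clusters hardly overlap. *Splitting* separates them. *Refinement* fixes their scales and reduces the error to $O(\nu)$.

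### 3.1 Balancing

**The feasible set.** The variables are a diagonal $(n,n)$-matrix $D\succeq0$, a symmetric $(n,n)$-matrix $L\ge0$, and matrices $Y$ and $J$. The matrix $Y$ has $s$ rows, $J$ has $n$ rows, and they have a common, arbitrary number of columns. We require
$$D\preceq2\ell^2I,\qquad A^TDA\preceq2\ell^2I, \tag{5}$$
$$JJ^T\ge0,\qquad\|Y\|\le3/\sigma,\qquad\|BY-J\|\le3\nu, \tag{6}$$
$$JJ^T+L\preceq2(AA^T+\epsilon I), \tag{7}$$
$$\begin{pmatrix}B^TDB&I\\I&YY^T\end{pmatrix}\succeq0. \tag{8}$$
These are semidefinite constraints on $D$, $L$ and the Gram matrix of the rows of $Y$ and $J$. Let $\mathcal F$ be the set of all resulting pairs
$$(P,Q)=(B^TDB,\;YY^T).$$
It is compact and convex. By (8), $P$ and $Q$ are positive definite and $Q\succeq P^{-1}$.

A change of basis $X$ acts by $(P,Q)\mapsto(X^TPX,\,X^{-1}QX^{-T})$. It preserves the relation $Q\succeq P^{-1}$ and the number
$$\tau(P,Q)=\sqrt{\rho(PQ)}\ge1 .$$
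In the unknown basis $X=W_0^{-1}$ the pair becomes
$$\tilde P=(H+E)^TD(H+E),\qquad\tilde Q=W_0QW_0^T .$$
We compare it with the entrywise nonnegative matrices
$$P^\circ=H^TDH,\qquad Q^\circ=Z_*^TJJ^TZ_* .$$
Let $\Lambda_0$ be the diagonal part of $P^\circ$.

**Lemma 3.1** *The set $\mathcal F$ is not empty. Every feasible point has the following properties.*

*(a) $P^\circ\approx\tilde P$ and $Q^\circ\approx\tilde Q$.*

*(b) $\|P^\circ\|$ and $\|\Lambda_0^{1/2}W\|^2$ are at most $(2+O(\delta))\ell^2$, and*
$$1/\Lambda_0(i,i)\le(1+O(\delta))\,Q^\circ(i,i)\le2+O(\delta).$$

*(c) $\mathcal F$ contains a pair $(P',Q')$ with $\tilde P'\approx\Lambda_0$ and $\tilde Q'\approx\Lambda_0^{-1}$.*

**Proof:** By (5),
$$\rho(P^\circ WW^T)=\|D^{1/2}(A-N)\|^2\le2\ell^2(1+\epsilon)^2 .$$
We have $WW^T\ge I$ and $P^\circ\ge\Lambda_0$ entrywise. This gives the first two bounds in (b).

By (5) and (6), $\|D^{1/2}N_0Y\|\le5\delta$. Hence
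$$N_0^TDN_0\preceq25\delta^2Q^{-1}\preceq25\delta^2B^TDB .$$
Since $HW_0=B-N_0$, it follows that $P^\circ\approx\tilde P$. In particular, $\tilde Q\succeq\tilde P^{-1}\succeq I/(3\ell^2)$. Next,
$$\|Z_*^TJ-W_0Y\|=\|Z_*^T(J-BY)+Z_*^TN_0Y\|\le6\nu .$$
So for every $v$ the vectors $J^TZ_*v$ and $Y^TW_0^Tv$ differ by at most $6\nu\|v\|\le11\delta\|Y^TW_0^Tv\|$. This proves (a).

For $z=Z_*(:,i)\ge0$, constraint (7) gives
$$Q^\circ(i,i)\le z^T(JJ^T+L)z\le2\big((1+\epsilon)^2+\epsilon\big).$$
By (a), $(P^\circ)^{-1}\preceq(1+O(\delta))Q^\circ$. Also $(P^\circ)^{-1}(i,i)\ge1/P^\circ(i,i)$. This completes (b).

For (c), call a diagonal matrix $\Lambda$ *admissible* if
$$\Lambda\succeq(\tfrac12+10\delta)I,\qquad W^T\Lambda W\preceq(2-10\delta)\ell^2I .$$
The identity is admissible. By (b), so is $(1-\omega)\Lambda_0+\omega I$ if $\omega$ is a sufficiently large constant multiple of $\delta$, and this matrix is $\approx\Lambda_0$. It remains to construct, for each admissible $\Lambda$, a feasible point with $\tilde P\approx\Lambda$ and $\tilde Q\approx\Lambda^{-1}$.

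Put $D(j,j)=\Lambda(i,i)/\mu_i^2$ for $j\in R_i$, and $D(j,j)=0$ for the remaining rows. Then $H^TDH=\Lambda$ and $\|D\|\le\|\Lambda\|\le2\ell^2$. Moreover,
$$\|D^{1/2}A\|\le\|\Lambda^{1/2}W\|+\sqrt2\,\ell\epsilon\le\sqrt2\,\ell,$$
so (5) holds. With $\gamma=1/(1-4\delta)$ and $b=2/(1+\epsilon)$ put
$$Y=\gamma W_0^{-1}\Lambda^{-1/2},\qquad J=\gamma H\Lambda^{-1/2},\qquad L=H(bWW^T-\gamma^2\Lambda^{-1})H^T .$$
We have $\gamma^2\Lambda^{-1}\preceq bI$. This gives $L\ge0$ and, with (3), constraint (6). Constraint (7) follows from
$$JJ^T+L=b(A-N)(A-N)^T\preceq b(1+\epsilon)(AA^T+\epsilon I).$$
Finally,
$$D^{1/2}BY=\gamma\big(D^{1/2}H\Lambda^{-1/2}+D^{1/2}E\Lambda^{-1/2}\big).$$
The first term in the bracket has orthonormal columns, and the second has norm at most $4\delta$. This proves (8) and $\tilde P\approx\Lambda$. Also $\tilde Q=\gamma^2\Lambda^{-1}$. $\square$

**The iteration.** Start with any pair in $\mathcal F$. Given $(P,Q)$, choose a *balanced* basis, that is, a matrix $X$ with
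$$X^TPX=X^{-1}QX^{-T}=\Sigma$$
diagonal. If $P^{1/2}QP^{1/2}=U\Sigma^2U^T$ is an eigendecomposition, then $X=P^{-1/2}U\Sigma^{1/2}$ will do. The next pair is a minimizer of
$$\tfrac12\,\|X^TP'X+X^{-1}Q'X^{-T}\|,\qquad(P',Q')\in\mathcal F. \tag{9}$$

**Lemma 3.2** *Let $0<\eta\le1$, and let $\delta$ be at most a sufficiently small constant times $\eta$. The iteration reaches a pair with $\tau\le1+\eta$ in $O(s/\eta^2)$ steps.*

**Proof:** The objective (9) is an upper bound for $\tau(P',Q')$. This is the matrix inequality between the geometric and arithmetic means [4]. Indeed, $P'+Q'\preceq2aI$ implies
$$P'^{1/2}Q'P'^{1/2}\preceq2aP'-P'^2\preceq a^2I .$$

Suppose that the current pair has $\tau\ge1+\eta$. By Lemma 3.1(a) and (b), we can apply Lemma 2.1 to $\gamma P^\circ$, $\gamma Q^\circ$ and $\Lambda_0$ with suitable $\gamma=1+O(\delta)$ and $t=(1+O(\delta))\tau$. Let $(P',Q')$ be the pair of Lemma 3.1(c). Replacing the matrices in (4) by their approximations gives
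$$x^T\tilde P'x+y^T\tilde Q'y\le\theta'\big(x^T\tilde Q^{-1}x+y^T\tilde P^{-1}y\big)-2t'x^Ty,$$
where
$$\theta'=2\tau^2-\tfrac38(\tau^2-1)+O(\delta\tau^2),\qquad t'=\tau+O(\delta\tau).$$
This inequality keeps its form under a change of basis. We pass to the balanced basis and put $x=y$. There we obtain
$$\tfrac12(P'+Q')\preceq g(\Sigma),\qquad g(\lambda)=\theta'/\lambda-t' .$$
The entries of $\Sigma$ lie in $[1,\tau]$. The function $g$ is convex on this interval, and
$$g(1)\le3\tau^2,\qquad g(\tau)=\tau-\tfrac38(\tau-1/\tau)+O(\delta\tau)\le\tau-\tfrac14(\tau-1).$$

Let $u=(\tau-1)/(6\tau^2)$. At the feasible pair $(1-u)(P,Q)+u(P',Q')$, the objective (9) is at most the maximum of $(1-u)\lambda+ug(\lambda)$ over $[1,\tau]$. By convexity, this maximum is at most
$$\max\Big\{1+\frac{\tau-1}2,\ \tau-\frac{u(\tau-1)}4\Big\}=\tau-\frac{(\tau-1)^2}{24\tau^2}\le\tau-\frac{\eta^2}{96}.$$
Thus every step lowers $\tau$ by at least $\eta^2/96$. By Lemma 3.1, the first pair has $\tau^2=O(\|P^\circ\|\operatorname{tr}Q^\circ)=O(\ell^2s)=O(s^2)$. $\square$

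**The result of balancing.** For the final pair, Lemma 3.1 gives $\Lambda_0^{-1}\le(1+O(\delta))Q^\circ$ entrywise. Hence $\rho(P^\circ\Lambda_0^{-1})\le1+O(\eta)$.

The matrix $G=D^{1/2}H\Lambda_0^{-1/2}$ is nonnegative with unit columns. Therefore $G^TG-I$ is nonnegative, so its norm equals its largest eigenvalue, which is $O(\eta)$. Also $\|D^{1/2}E\Lambda_0^{-1/2}\|=O(\delta)$. Lemma 2.2 and (3) now yield
$$D^{1/2}B=\big(F+O(\sqrt\eta)\big)\Lambda_0^{1/2}W_0,\qquad\tfrac12I\preceq\Lambda_0^{1/2}\preceq2\ell I, \tag{10}$$
where $F\ge0$ has orthonormal columns $f_1,\dots,f_s$. The orthogonal projection $\Pi$ onto the range of $D^{1/2}B$ is computable and satisfies $\|\Pi-FF^T\|=O(\sqrt\eta)$.

### 3.2 Splitting

We extract the vectors $f_i$ one at a time. After each extraction we correct the remaining subspace, so that errors do not accumulate.

**Lemma 3.3** *Let $\|\Pi-FF^T\|\le\xi\le1/200$. From $\Pi$ and $\xi$, using $O(ns)$ semidefinite programs, we can compute $\hat F$ with $\|\hat F\|\le1$ and, after renumbering, $\hat F^TF=I+O(\sqrt\xi)$.*

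**Proof:** Let $\mathcal A$ be the convex set of all matrices $K=\Pi\Theta\Pi$ with $\Theta$ diagonal and $0\preceq\Theta\preceq I$. The $f_i$ have disjoint supports. Therefore each such $K$ lies within $2\xi$ of
$$K^\circ=\sum_i d_if_if_i^T,\qquad d_i=f_i^T\Theta f_i .$$
Conversely, for every index set $\mathcal I$, the projection $\Pi_{\mathcal I}=\sum_{i\in\mathcal I}f_if_i^T$ lies within $2\xi$ of $\mathcal A$.

Let $\mathcal I$ be the set of clusters not yet found. We maintain an orthogonal projection $R$ with $\|R-\Pi_{\mathcal I}\|\le4\xi$, starting with $R=\Pi$.

*Extraction.* Choose a normalized nonzero column $u$ of $R$ such that $uu^T$ lies within $8\xi$ of $\mathcal A$.

Such a column exists. The matrix $R-\Pi_{\mathcal I}$ has rank at most $2|\mathcal I|$, so
$$\|R-\Pi_{\mathcal I}\|_F^2\le32\xi^2\|\Pi_{\mathcal I}\|_F^2 .$$
Hence some nonzero column of $\Pi_{\mathcal I}$ is approximated by the corresponding column of $R$ with relative error at most $6\xi$. That column of $\Pi_{\mathcal I}$ is a multiple of some $f_i$. The resulting $u$ has $\|uu^T-f_if_i^T\|\le6\xi$ and passes the test.

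Now let $u$ be any column that passes. Then $uu^T$ lies within $10\xi$ of some $K^\circ$. Comparing eigenvalues shows that one $d_i$ is at least $1-10\xi$ and all others are at most $10\xi$. Thus $\|uu^T-f_if_i^T\|\le20\xi$. Since $Ru=u$, we have $i\in\mathcal I$. We choose the sign of $u$ so that its positive part is longer than its negative part. The resulting vector $u_i$ satisfies $\|u_i-f_i\|\le30\xi$.

*Correction.* Put $\mathcal I'=\mathcal I\setminus\{i\}$. The projection $R-uu^T$ lies within $24\xi$ of $\Pi_{\mathcal I'}$. So we can find $K\in\mathcal A$ within $26\xi$ of $R-uu^T$. Let $R'$ be the spectral projection of $K$ for the eigenvalues above $1/2$.

The rank of $R'$ is $|\mathcal I'|$, and the remaining eigenvalues of $K$ are at most $26\xi$. Since $\|K^\circ-\Pi_{\mathcal I'}\|\le52\xi$, we have $d_l\ge1-52\xi$ for $l\in\mathcal I'$. The $\sin\theta$ theorem of Davis and Kahan [7] bounds the distance of the two spectral projections by $\|K-K^\circ\|$ divided by the gap between these groups of eigenvalues. Hence
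$$\|R'-\Pi_{\mathcal I'}\|\le\frac{2\xi}{1-78\xi}\le4\xi,$$
and we continue with $R'$.

*From columns to the spectral norm.* Once all $u_i$ are known, choose $\hat F\ge0$ with $\|\hat F\|\le1$ and $\|\hat F(:,i)-u_i\|\le30\xi$ for all $i$. The matrix $F$ is one solution. For any solution,
$$\hat F^TF=(1-60\xi)I+S\qquad\text{with }S\ge0 .$$
For $x\ge0$ this gives $\|x\|^2\ge(1-60\xi)^2\|x\|^2+\|Sx\|^2$. A nonnegative matrix attains its norm on a nonnegative vector, so $\|S\|\le\sqrt{120\xi}$. $\square$

### 3.3 Refinement

Let $\Delta$ be diagonal with positive entries $\Delta_i$. We say that a matrix $V$ has *type* $(\Delta,\varphi)$ if
$$V=(I+\Phi)\Delta W_0,\qquad\|\Phi\|\le\varphi .$$
By (10) and Lemma 3.3,
$$V=\hat F^TD^{1/2}B\quad\text{has type}\quad\big(\Lambda_0^{1/2},\,O(\eta^{1/4})\big). \tag{11}$$
The entries of $\Lambda_0^{1/2}$ may differ by a factor of order $\ell$. Removing them in one step could magnify $\Phi$ by this factor, so we remove them gradually.

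In the next two lemmas we are given $V$ of type $(\Delta,\varphi)$ and the numbers $\varphi$ and $b$. We assume $\frac12\le\Delta_i\le b$ and $b\nu\le\varphi$, and that $\varphi$ is below a small absolute constant. By (3), every $Z$ with $\|Z\|\le b$ satisfies
$$Z^TBV^{-1}=(Z^TH\Delta^{-1}+Z^TE\Delta^{-1})(I+\Phi)^{-1},\qquad\|Z^TE\Delta^{-1}\|\le4b\nu. \tag{12}$$

**Lemma 3.4** *The number*
$$\hat\Delta_i=\min\big\{\|z^TA\|:\ z\ge0,\ \|z\|\le b,\ \|z^TBV^{-1}-e_i^T\|\le6\varphi\big\}$$
*equals $(1+O(\varphi))\Delta_i$.*

**Proof:** By (12), $z=\Delta_iZ_*(:,i)$ is feasible. Its value is at most $\Delta_i+b\epsilon$.

For any feasible $z$, the row $g=z^TH$ is nonnegative, and (12) gives $g_i\ge(1-12\varphi)\Delta_i$. Since $WW^T\ge I$ entrywise, $\|gW\|\ge g_i$. Hence $\|z^TA\|\ge(1-12\varphi)\Delta_i-b\epsilon$. Finally, $b\epsilon\le\varphi\le2\varphi\Delta_i$. $\square$

**Lemma 3.5** *One semidefinite program yields a matrix $V'$ of type $(\Delta',O(\varphi^2+b\nu))$ with $\Delta'_i=(1+O(\varphi))\Delta_i$.*

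**Proof:** Find $Z\ge0$, $J\ge0$ and $Y$, each with $s$ columns, such that
$$\|Z\|\le b,\qquad\|Y\|\le4/\sigma,\qquad\|BY-J\|\le4\nu,$$
and such that $K_1=Z^TBV^{-1}-I$ and $K_2=VY-I$ satisfy
$$\|K_1\|,\|K_2\|\le6\varphi,\qquad\|K_1+K_2\|\le5(\varphi^2+b\nu).$$
The choice $Z=Z_*\Delta$, $Y=W_0^{-1}\Delta^{-1}$, $J=H\Delta^{-1}$ is feasible. Indeed, it gives $K_2=\Phi$ and, by (12),
$$K_1+K_2=(Z^TE\Delta^{-1}+\Phi^2)(I+\Phi)^{-1}.$$

For any solution put $V'=Z^TB$. Then
$$V'Y=(I+K_1)(I+K_2)=I+O(\varphi^2+b\nu).$$
The matrices $G=Z^TH\Delta^{-1}$ and $\Gamma=\Delta Z_*^TJ$ are nonnegative. By (1) and (3),
$$V'=(G+O(b\nu))\Delta W_0,\qquad\Delta W_0Y=\Gamma+O(b\nu).$$
The bounds on $K_1$ and $K_2$ show that $G$ and $\Gamma$ both equal $I+O(\varphi)$. Consequently $G\Gamma=I+O(\varphi^2+b\nu)$.

For $i\ne l$ we have $0\le G(i,l)\Gamma(l,l)\le(G\Gamma)(i,l)$. By monotonicity of the norm, the off-diagonal part of $G$ is $O(\varphi^2+b\nu)$. The claim follows with $\Delta'_i=G(i,i)\Delta_i$. $\square$

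### 3.4 Proof of Theorem 1.1

A *round* consists of three operations. We compute all $\hat\Delta_i$, divide row $i$ of $V$ by $\min(2,\hat\Delta_i)$, and apply Lemma 3.5.

Let $b\ge2$. The divisors lie in $[\frac13,2]$, so the division multiplies $\varphi$ by at most 6. It replaces $\Delta_i$ by $(1+O(\varphi))\max(1,\Delta_i/2)$, which again lies in $[\frac12,b]$. Hence a round turns type $(\Delta,\varphi)$ into type $(\Delta',C_1(\varphi^2+b\nu))$, where $C_1\ge1$ is absolute and
$$\tfrac12\le\Delta'_i\le\max\big(\tfrac43,\tfrac23\Delta_i\big).$$
Fix an absolute constant $\varphi_0\le1/(4C_1)$ small enough for these statements. The new error is at most $\varphi/2$ whenever $4C_1b\nu\le\varphi\le\varphi_0$.

Next fix $\eta$ so small that Lemma 3.3 applies and the error in (11) is at most $\varphi_0$. Finally fix $c_0$ so small that section 3.1 applies and $8C_1c_0\le\varphi_0$.

Starting from (11), we perform $O(\log2\ell)$ rounds with $b=2\ell$ and $\varphi=\varphi_0$. Afterwards all $\Delta_i\le2$. We continue with $b=2$ and halve $\varphi$ in each round until $\varphi<8C_1\nu$. Then we apply Lemma 3.4 once more and divide row $i$ by $\hat\Delta_i$. The result is
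$$V=(I+\Phi_1)W_0,\qquad\|\Phi_1\|\le C_2\nu,$$
with an absolute constant $C_2$. By (2), $\hat W=V\Omega^T$ has the required form.

To obtain $\hat H$, solve
$$\hat H\ge0,\qquad\|Y\|\le2/\sigma,\qquad\|VY-I\|\le C_2\nu,\qquad\|BY-\hat H\|\le2\nu .$$
The choice $Y=W_0^{-1}$, $\hat H=H$ is feasible. Every solution has $W_0Y=I+O(\nu)$ and $\hat H=HW_0Y+O(\nu)$. Undoing the division by $\mu$ gives the stated bounds.

The three stages use $O(s)$, $O(ns)$ and $O(s\log(2\ell/\nu))$ programs, respectively. $\square$

### 3.5 Sharpness

**Proposition 3.6** *(a) For every $\kappa\ge1$ there are parameters with $\ell/\sigma=\kappa$ and $\delta\le\sqrt2$, and a matrix $A$ that satisfies (A1)–(A3) both with $s=1$ and with $s=2$.*

*(b) Let $\ell=\sqrt2$, $\sigma\le1/2$ and $\nu\le1$. No method can guarantee $\|\hat WW^+-I\|<\nu/3$.*

**Proof:** For $0<\psi\le\pi/4$ let $W_\psi$ have the rows $(\cos\psi,\pm\sin\psi)$. Its singular values are $\sqrt2\cos\psi$ and $\sqrt2\sin\psi$, and $W_\psi W_\psi^T\ge0$.

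(a) Take $\cot\psi=\kappa$, let $\ell$ and $\sigma$ be the two singular values, and put $\epsilon=\mu\sigma$. Let $A$ be $\mu W_\psi$ with its second column set to zero. This change has norm $\epsilon$, and $A$ is also an exact model with one cluster.

(b) Take $\sqrt2\sin\psi=\sigma$ and $\sqrt2\sin\psi'=(1+\nu)\sigma$. Then $\mu\|W_\psi-W_{\psi'}\|=\epsilon$, so $A=\mu W_\psi$ fits both matrices. If $\|\hat WW^{-1}-I\|\le x$ for some order of the rows, then $\|\hat W(:,2)\|/\|W(:,2)\|$ lies in $[1-x,1+x]$. This holds for both matrices only if $(1-x)(1+\nu)\le1+x$, which forces $x\ge\nu/3$. $\square$

## 4 Graphs with overlapping blocks

In Theorem 1.1 a long column of $H$ may still disturb the estimate of a short one. For graphs we can remove this effect, because there are pure columns as well as pure rows.

**Lemma 4.1** *Let $A=HW+N$ with $H,W\ge0$, let $h=H(:,i)$, and let $\nu$ be sufficiently small. Suppose that some $z_*\ge0$ satisfies $Wz_*=e_i$ and $\|z_*\|\le a$, and that $a\|N\|\le\nu\|h\|$. Given $a$, $\nu$ and $\hat W=(I+O(\nu))W+O(\nu/a)$, we can compute $h$ with relative error $O(\sqrt\nu)$.*

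**Proof:** Minimize $\|Az\|$ subject to $z\ge0$, $\|z\|\le a$ and $\|\hat Wz-e_i\|\le C\nu$. Here $C$ is large enough to make $z_*$ feasible.

For a minimizer $z$, the vector $Wz$ is nonnegative, and its $i$-th entry is at least $1-C'\nu$ with an absolute constant $C'$. Hence $HWz=(1-C'\nu)h+q$ with $q\ge0$. Comparison with $z_*$ gives $\|HWz\|\le(1+2\nu)\|h\|$. Since $h^Tq\ge0$, we get $\|q\|^2=O(\nu)\|h\|^2$. Thus $Az$ is the required estimate. $\square$

**Rounding.** Suppose that $x$ approximates $a\mathbb 1_S$ with a small relative error $\xi$, where $a>0$. By sorting we find the vector $a'\mathbb 1_{S'}$, $a'\ge0$, closest to $x$. It lies within $2\xi a\sqrt{|S|}$ of $a\mathbb 1_S$. This gives first $|S\setminus S'|\le4\xi^2|S|$, then $a'\ge a/2$, and finally
$$|S\,\triangle\,S'|\le20\xi^2|S|. \tag{13}$$

### 4.1 Bipartite graphs

Let $\tilde A=\sum_{i=1}^s\mathbb 1_{S_i}\mathbb 1_{T_i}^T$. Let $r_i$ and $c_i$ count the elements of $S_i$ and $T_i$ that belong to no other block.

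**Corollary 4.2** *Suppose that $\sqrt{r_ic_i}\ge\alpha>0$ and $c_i\ge\beta|T_i|$ for all $i$, where $\beta>0$. Suppose also that each column belongs to at most $k$ blocks. Let $\|A-\tilde A\|\le\epsilon$, and assume that*
$$\delta=\sqrt{k/\beta}\;\frac{\epsilon}{\alpha}$$
*is positive and below a small absolute constant. From $A,\alpha,\beta,k,\epsilon$, polynomially many semidefinite programs yield $s$ and sets $\hat S_i,\hat T_i$ such that, after renumbering, for every $i$*
$$|\hat S_i\,\triangle\,S_i|\le C\delta\,|S_i|,\qquad|\hat T_i\,\triangle\,T_i|\le C\delta^2\,|T_i| .$$

**Proof:** Put $W(i,:)=\mathbb 1_{T_i}^T/\sqrt{|T_i|}$ and $H(:,i)=\sqrt{|T_i|}\,\mathbb 1_{S_i}$. Then (A1) holds with $\mu=\alpha$. The private columns give $\sigma_s(W)\ge\sqrt\beta=:\sigma$. The Cauchy–Schwarz inequality in each column gives $\|W\|\le\sqrt k=:\ell$. Theorem 1.1 and (13) yield $\hat T_i$.

A multiple of the characteristic vector of the private columns of block $i$ satisfies $Wz_*=e_i$ and $\|z_*\|\le1/\sigma$. Lemma 4.1 with $a=1/\sigma$, followed by (13), yields $\hat S_i$. $\square$

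The block sizes and the overlap of the row sets are unrestricted. If the column sets are disjoint, then $k=\beta=1$. If $A$ has at most $d$ wrong edges per row and column, we may take $\epsilon=d$. Together these reduce the hypothesis to $d\le c\min_i\sqrt{r_ic_i}$, which is Weber's counting condition with a smaller absolute constant.

### 4.2 Sums of cliques

For symmetric data the condition number disappears.

**Corollary 4.3** *Let $U$ satisfy (A1) with $\mu^2=\alpha$. Let $A$ be symmetric with $\|A-UU^T\|\le\epsilon$, where $\epsilon/\alpha$ is positive and below a small absolute constant. From $A,\alpha,\epsilon$, polynomially many semidefinite programs yield $s$ and every column of $U$ with relative error $O(\sqrt{\epsilon/\alpha})$. If $U(:,i)=\mathbb 1_{S_i}$, they yield sets with $|\hat S_i\,\triangle\,S_i|\le C(\epsilon/\alpha)|S_i|$.*

**Proof:** The nonzero eigenvalues of $M=UU^T$ are at least $\alpha$. Let $A_s$ be the part of $A$ belonging to the eigenvalues above $\alpha/2$, and let $\Pi$ project onto its range. Then $\|A_s-M\|\le2\epsilon$.

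The difference $X=A_s^{1/2}-M^{1/2}$ satisfies $A_s^{1/2}X+XM^{1/2}=A_s-M$. Therefore
$$\Pi X=\int_0^\infty e^{-tA_s^{1/2}}\,\Pi(A_s-M)\,e^{-tM^{1/2}}\,dt,\qquad\|\Pi X\|\le\frac{2\epsilon}{\sqrt{\alpha/2}} .$$
Moreover, $(I-\Pi)X=(I-\Pi)(A_s-M)(M^{1/2})^+$ has norm at most $2\epsilon/\sqrt\alpha$. Hence $\|X\|\le5\epsilon/\sqrt\alpha$.

The matrix $W=U^T(M^{1/2})^+$ has orthonormal rows, and $A_s^{1/2}=UW+X$. Theorem 1.1 applies with $\sigma=\ell=1$ and $\nu=5\epsilon/\alpha$. It gives $\hat H=U(I+O(\nu))+O(\nu\sqrt\alpha)$.

Now apply Lemma 4.1 to $A=U\cdot U^T+(A-M)$, with $\hat W=\hat H^T$ and $a=1/\sqrt\alpha$. For $z_*$ take the restriction of $U(:,i)$ to $R_i$, divided by its squared length. The last claim follows from (13). $\square$

## 5 Conclusion

Under (A1)–(A3), a cone structure can be recovered directly, without reducing it to a simplex.

- An error of spectral norm $c_0\mu/\kappa$ is tolerated for any number of clusters and any nonnegative mixed rows. This is the best worst-case order in terms of $\mu$ and $\kappa$.
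- For bi-cliques with bounded column overlap and a fixed fraction of private columns, Weber's condition for counting the blocks suffices, up to a constant, for approximately finding all of them.
- For sums of cliques, the corresponding statement holds with arbitrary overlap.

One question remains open. Counting the clusters needs only $\epsilon<\mu\sigma/2$, whereas our algorithm needs $\epsilon\le c_0\mu\sigma/\ell$. These conditions have the same order when $\|W\|$ is bounded, but $\|W\|$ can be of order $\sqrt s$. We do not know whether the factor $\ell$ can be removed in that case. In particular, we have not reached Weber's threshold for bipartite graphs that overlap heavily on both sides. The algorithm is also expensive, and we have not tested it numerically.
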